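# Full Influence Graph Summarization within a Constant Factor of the Optimal Flow Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence Graph Summarization (IGS) groups the n nodes of a nonnegatively weighted graph into k clusters so that the size-normalized flows between and within clusters are large. For the full problem, in which all k² flows count, Shi et al. (ICDE 2016) gave a performance guarantee that depends on the spectrum of the input. We show that their method has no positive worst-case ratio for any fixed k ≥ 2, and we give deterministic polynomial-time algorithms that do. For any fixed ε > 0, the ratio is 1) 1/5 for every k, 2) 12/19 − ε when k ≥ C/ε², and 3) 12√2 − 16 − ε > 0.97 − ε when k ≥ C ε⁻² log n, where C is an absolute constant. The second ratio is nearly optimal. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, the value 12/19 ≈ 0.632 cannot be raised beyond 48/73 ≈ 0.658. Against summarizations whose clusters are all large, we obtain 3/4 − ε for large k, and 3/4 is optimal under the same assumptions.**

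## I. Introduction

A paper or a post can reach far more nodes than a reader is able to inspect. An influence graph records this spread, and a summarization reduces it to a few clusters joined by flows. The IGS problem [1], [2], [3] scores a summarization by its total flow rate. It therefore rewards links between clusters as well as links inside them.

Shi et al. [1] wrote this score as a quadratic form and proposed to align the clustering with the leading eigenvector of the graph. Their main theorem bounds the resulting approximation ratio by the quality of the alignment and the extreme eigenvalues. The bound is strong when the eigenvector already resembles a clustering, but it can otherwise be vacuous. This leaves open whether an efficient algorithm can always capture a fixed fraction of the optimal flow.

We answer this question for the problem analyzed in [1], namely full summarization with nonnegative weights. First (*guarantee*), we obtain ratio 1/5 on every graph and for every k, using exactly k clusters. To our knowledge this is the first constant ratio for IGS. Second (*accuracy*), the guarantee approaches 12/19 when k is a large constant, and exceeds 0.97 when k is a large multiple of log n (Section IV). Third (*optimality*), under the Small-Set Expansion Hypothesis and P ≠ NP, the best ratio for large constant k is within 0.026 of ours in the limit. It is exactly 3/4 in the limit if the benchmark may use only large clusters (Section V). The results are theoretical, and our running times are much higher than those of [1].

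## II. Related Work

The flow-rate objective was introduced in [2], [3], together with a matrix factorization heuristic. A later visual analytics system also uses a flow-based objective [4]. The closest work is [1]. Its Theorem 1 is the only approximation ratio for the full objective that we know of, and we start from its quadratic form.

The rate of a single flow is the directed density of Kannan and Vinay [5], which Charikar maximized by linear programming and threshold rounding [6]. A lower bound on the subgraph size makes density maximization harder. Densest at-least-k-subgraph has a 2-approximation [7], and Manurangsi showed that this is optimal under small-set expansion [8]. IGS differs in that each of k clusters takes part in many flows and has its own normalization.

Several of our tools come from elsewhere. The relaxation combines Charikar's program with the threshold encoding of ordered labels used in [9]. Working with two solutions on opposite sides of a budget follows the Lagrangian method of [10]. Approximation by step vectors, and harmonic examples like that of Appendix A, appear in [11]. Sampling in proportion to magnitude is used for sparse PCA [12], and greedy trimming for dense subgraphs [13]. As in [8], our hardness instance has an easily found part and a hidden part. The reduction also uses the familiar device of repeatedly removing non-expanding sets [15].

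## III. Preliminaries

### A. Key Notations and Concepts

The nodes are $1,\dots,n$ with $n\ge2$, and $A=(a_{ij})$ is the nonnegative matrix of link weights. A *packing* $\Pi$ is a family of disjoint nonempty node sets, called clusters. A *k-clustering* is a packing with exactly $k$ clusters that covers all nodes. Put $x^\Pi_i=|\pi|^{-1/2}$ for $i\in\pi\in\Pi$, and $x^\Pi_i=0$ for uncovered nodes. The total flow rate is

$$F(\Pi)=\sum_{\pi,\pi'\in\Pi}\frac{\sum_{i\in\pi,j\in\pi'}a_{ij}}{\sqrt{|\pi||\pi'|}}=F(x^\Pi),\qquad F(x)=x^TAx .$$

Norms are Euclidean unless marked otherwise, and $v_H$ is the restriction of $v$ to $H$.

We use two elementary facts. First, $F$ is monotone on nonnegative vectors, so splitting a cluster never lowers it. A packing with at most $k-1$ clusters can thus be completed to a $k$-clustering without loss: collect the uncovered nodes in one cluster, then split as needed. Second, for nonnegative vectors and $t\in[0,1]$, Cauchy–Schwarz gives

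$$v_i^2=(1-t)x_i^2+ty_i^2\ \text{ for all } i\quad\Longrightarrow\quad F(v)\ge(1-t)F(x)+tF(y). \tag{1}$$

### B. IGS Problem

PROBLEM 1: FULL INFLUENCE GRAPH SUMMARIZATION

**Given:** a nonnegative rational matrix $A$ and an integer $1\le k\le n$;

**Compute:** a $k$-clustering $\Pi$ that maximizes $F(\Pi)$.

Write $\mathrm{OPT}_k$ for the maximum. Write $\mathrm{OPT}_{k,s}$ for the maximum over $k$-clusterings whose clusters all have at least $s$ nodes, or 0 if there are none.

### C. Open Challenges

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $(A+A^T)/2$, and let $g$ be a nonnegative unit eigenvector for $\lambda_1$. Let $z$ be the maximum of $g^Tx^\Pi$ over $k$-clusterings. Theorem 1 of [1] states that a maximizer $\Pi$ satisfies

$$\frac{F(\Pi)}{\mathrm{OPT}_k}\ge\frac{z^2}{k}+\Big(1-\frac{z^2}{k}\Big)\frac{\lambda_n}{\lambda_1}. \tag{2}$$

No sharper analysis of this method can give a constant ratio.

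**Proposition 1 (Limit of the Spectral Method):** For each fixed $k\ge2$ and all large $n$, there is a weighted influence graph on which every maximizer of $g^Tx^\Pi$ has $F(\Pi)=O(k^2/\log n)\cdot\mathrm{OPT}_k$.

*Proof:* See Appendix A.

An eigenvector ignores two features of a clustering. The vector $x^\Pi$ takes at most $k$ distinct values, and none of them exceeds 1. Our relaxation keeps both features.

## IV. Constant-Factor IGS

### A. Performance Guarantee

**Theorem 1 (Performance Guarantee):** There is an absolute constant $C$ such that, for every instance of Problem 1 and every $\varepsilon\in(0,1/2)$, a $k$-clustering $\Pi$ can be computed deterministically with

- **(a)** $F(\Pi)\ge\frac15\,\mathrm{OPT}_k$, for every $k$;
- **(b)** $F(\Pi)\ge(\frac{12}{19}-\varepsilon)\,\mathrm{OPT}_k$, if $k\ge C/\varepsilon^2$;
- **(c)** $F(\Pi)\ge(\frac34-\varepsilon)\,\mathrm{OPT}_{k,s}$, if $k,s\ge C/\varepsilon^2$;
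- **(d)** $F(\Pi)\ge(12\sqrt2-16-\varepsilon)\,\mathrm{OPT}_k$, if $k\ge C\varepsilon^{-2}\log n$.

The time is polynomial in the input size for (a), and for (b) and (c) when $\varepsilon$ is fixed. For (d) it is polynomial in the input size and $1/\varepsilon$. In (c), the size restriction applies only to the benchmark.

*Proof:* See Appendix D.

Returning the better of our output and that of [1] also retains the bound (2).

### B. Level Relaxation

We first fix a set $L$ of allowed values, called *levels*. We drop the requirement that the nodes on a level fill whole clusters and keep only one budget constraint.

**Lemma 1 (Two Solutions):** Let $L\subset[0,1]$ be finite and nonempty. Let $\omega$ be strictly increasing with $\omega(0)=0$, and put $c(x)=\sum_i\omega(x_i)$. Suppose that some $x\in L^n$ has $c(x)\le B$. One linear program of polynomial size yields vectors $x^-\le x^+$ in $L^n$ and numbers $D$ and $\gamma\ge0$ such that

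1. $F(x^\pm)=D+\gamma\,c(x^\pm)$;
2. $c(x^-)\le B$, and either $c(x^+)>B$ or $\gamma=0$;
3. $F(x)\le D+\gamma B$ for every $x\in L^n$ with $c(x)\le B$;
4. $D\ge0$ if $0\in L$.

*Proof:* See Appendix B.

### C. From Levels to Clusters

A level usually ends in an incomplete cluster. We keep that cluster with probability equal to the square root of its filled fraction. This preserves each coordinate in expectation and wastes at most a quarter of a cluster per level. Small clusters have a further cost because their sizes are integers. This cost is a factor of at most

$$\alpha=\frac{(1+\sqrt2)^2}{4\sqrt2}=\frac1{12\sqrt2-16}<1.031 .$$

**Lemma 2 (Rounding):** Let $3\le k\le n$ and $v\in[0,1]^n$. In each case below, a $k$-clustering $\Pi$ with the stated value can be found in deterministic polynomial time.

**(i)** If $v$ has at most $r$ distinct positive entries, each of the form $s^{-1/2}$ with $s$ an integer, then

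$$F(\Pi)\ge F(v)\Big/\Big(1+\frac{(\|v\|^2+r/4)^2-\|v\|^2}{(k-1)(k-2)}\Big).$$

**(ii)** Let $q\ge16$ be an integer, and let $H$ be a node set on which $v_i^2>1/q$. Suppose that on its complement $\bar H$ we have $v_i^2\le16/q$, with at most $r$ distinct positive entries. Define the *price* of $v$ as $P=\alpha\|v_H\|^2+\|v_{\bar H}\|^2$. For any $Z\ge\max(k,\,P+r/4+q)$,

$$F(\Pi)\ge\frac{(k-2)^2}{(Z+\sqrt Z)^2}\cdot\frac{F(v)}{1+16/q}.$$

*Proof:* See Appendix C.

### D. Algorithms

For an integer precision $q$, define the grid of cluster sizes

$$\Sigma=\{\lfloor(1+1/q)^j\rfloor:\ 0\le j\le\lceil\log_{1+1/q}n\rceil\}.$$

Every integer $1\le s\le n$ has a grid point in $[s,(1+1/q)s]$. Since $|\Sigma|=O(q\log n)$, the grid has only $n^{O(q)}$ subsets. We can therefore try every possible set of rounded sizes, however large $k$ is.

Algorithm 1 achieves parts (b) and (c). Rounding overhead takes about a quarter of the clusters, which leaves $3/4$ of the budget for the candidate vector. The algorithm may spend it on $x^+$, on $x^+$ together with the large entries of $x^-$, or on a rescaling of $x^-$.

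**Algorithm 1: Level Enumeration and Rounding.**

```
Input : A, k, precision q
Output: a k-clustering
for each S ⊆ Σ with |S| ≤ k, and each m = 0,…,k do
    L ← {0} ∪ {s^(-1/2) : s ∈ S};   B ← k + (α−1)m
    ω(ℓ) ← αℓ² if ℓ² > 1/q, and ℓ² otherwise
    compute x⁻, x⁺ by Lemma 1
    h ← the entries of x⁻ whose square exceeds 1/q;   u ← x⁻ − h
    form the candidates  √t·x⁻,  √t·x⁺,  √((1−t)h² + t(x⁺)²),  h + w·u
        with the values of t and w given in Appendix D
    round each candidate to which Lemma 2(ii) applies
return the best clustering found
```

Part (a) uses the same enumeration with $q=200$ and simpler candidates. Part (d) can afford all the levels at once, so it needs no enumeration and solves a single linear program.

We describe the algorithms with exact square roots. Polynomially many bits suffice, because all the ratios have slack and item 1 of Lemma 1 is needed only as a lower bound on $F(x^\pm)$. In particular, the objective of the linear program may use rational lower approximations of the levels.

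## V. Limits of Approximation

### A. Problem

For a matrix $W$ and sets $S,T$, write $W(S,T)=\mathbf 1_S^TW\mathbf 1_T$. We use the hypothesis of Raghavendra and Steurer [14]; see also [8, Conjecture 2].

**Small-Set Expansion Hypothesis (SSEH):** For every $\eta>0$ there is $\delta=\delta(\eta)\in(0,1/2]$ for which the following problem is NP-hard under many-one reductions. Given a symmetric stochastic matrix $W$ on a set $V$, with $\sigma=\delta|V|$ an integer, distinguish between

- **Yes:** some set $S$ of size $\sigma$ has $W(S,S)\ge(1-\eta)\sigma$;
- **No:** every set $S$ of size $\sigma$ has $W(S,S)\le\eta\sigma$.

### B. Construction and Analysis

**Theorem 2 (Hardness):** Assume SSEH and P ≠ NP. For every $\varepsilon>0$, every sufficiently large fixed $k$ and every fixed $s$, no deterministic polynomial-time algorithm for Problem 1 guarantees

- **(a)** $F(\Pi)\ge(\frac{48}{73}+\varepsilon)\,\mathrm{OPT}_k$, or
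- **(b)** $F(\Pi)\ge(\frac34+\varepsilon)\,\mathrm{OPT}_{k,s}$.

This holds even for weighted graphs in which every node is reachable from one source.

*Proof:* See Appendix E.

The instance contains $k-2$ gadgets, each spread over $k-2$ levels. A gadget that has clusters to itself earns at most about $3/4$ per cluster. Hidden non-expanding sets allow the gadgets to share clusters and earn 1 per cluster, which gives (b). For (a) we add a star that also earns $3/4$ per cluster on its own. Giving it a fraction $\nu$ of each shared cluster raises the yield to $\frac34\sqrt\nu+1-\nu$. At $\nu=9/64$ this equals $73/64$.

## VI. Conclusion

Full IGS with nonnegative weights has a constant-factor approximation for every number of clusters. Under SSEH and P ≠ NP, the limiting ratio for large constant $k$ lies between $12/19$ and $48/73$, and it is $3/4$ against benchmarks with large clusters. Closing the first gap remains open. So do constant ratios in near-linear time, and guarantees for the partial and dynamic problems of [1].

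## Appendix A: Proof of Proposition 1

Let $n=N+2$, $H_N=\sum_{i\le N}1/i$ and $b_i=(iH_N)^{-1/2}$. Set $a_{ij}=b_ib_j$ for $i,j\le N$, $a_{N+1,N+2}=1$ and $a_{1,N+1}=\tau$. All other weights are zero.

At $\tau=0$, the symmetrized matrix has the simple top eigenvalue 1, with eigenvector $(b,0,0)$. Hence for a small $\tau\in(0,1/N]$, the last two entries of $g$ are strictly below all the others. Every node is then reachable from node 1.

In a maximizer of $g^Tx^\Pi$, the last two nodes lie in clusters at least as large as those of the first $N$ nodes. Otherwise an exchange would increase $g^Tx^\Pi$, as in Lemma 1 of [1]. Their clusters therefore have size at least $N/k$.

Since $\sum_{i\le s}i^{-1/2}\le2\sqrt s$, each cluster contributes at most $2/\sqrt{H_N}$ to $\sum_{i\le N}b_ix^\Pi_i$. Thus $F(\Pi)\le4k^2/H_N+(k+1)/N$. Any $k$-clustering containing the cluster $\{N+1,N+2\}$ has value at least $1/2$. ■

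## Appendix B: Proof of Lemma 1

Let $L=\{\ell_0<\dots<\ell_r\}$. If $c(\ell_r\mathbf 1)\le B$, take $x^\pm=\ell_r\mathbf 1$, $\gamma=0$ and $D=F(x^-)$.

Otherwise put $\ell_{-1}=0$ and $\Delta_a=\ell_a-\ell_{a-1}$. Over variables $1=z_{i0}\ge z_{i1}\ge\dots\ge z_{ir}\ge0$, solve

$$\max\sum_{i,j}\sum_{a,b}a_{ij}\Delta_a\Delta_b\min(z_{ia},z_{jb})\quad\text{s.t.}\quad\sum_{i,a}\big(\omega(\ell_a)-\omega(\ell_{a-1})\big)z_{ia}\le B .$$

The objective coefficients are nonnegative, so this is a linear program. Each $x\in L^n$ with $c(x)\le B$ gives a feasible point of value $F(x)$, namely $z_{ia}=\mathbf 1[x_i\ge\ell_a]$.

Take an optimal $z$ and define $x(t)_i=\sum_a\Delta_a\mathbf 1[z_{ia}\ge t]$. For $t$ uniform in $(0,1]$, the optimum equals $\mathbb EF(x(t))$, and $\mathbb Ec(x(t))\le B$.

The vectors $x(t)$, together with $\ell_0\mathbf 1$ and $\ell_r\mathbf 1$, form a chain of polynomial length in $L^n$. Plot their points $(c,F)$. Choose an edge of the upper concave envelope whose endpoints satisfy $c(x^-)\le B<c(x^+)$, and let $F=D+\gamma c$ be its line.

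The chain order gives $x^-\le x^+$, so $\gamma\ge0$. All plotted points lie on or below the line, and taking expectations gives item 3. If $\ell_0=0$, then $(0,0)$ is one of the points, which gives item 4. ■

## Appendix C: Proof of Lemma 2

Both parts use three steps.

**Blocks.** Given $N$ nodes and an integer $s$, cut the nodes into blocks of size $s$ and at most one smaller block. Keep each block $\pi$ independently with probability $p_\pi=\sqrt{|\pi|/s}$. Set $\xi_i=|\pi|^{-1/2}$ on a kept block and $\xi_i=0$ on a discarded one. Full blocks have $p_\pi=1$, and $p\le p^2+1/4$ always holds, so

$$\mathbb E\xi_i=s^{-1/2},\qquad\sum_\pi p_\pi^2=N/s,\qquad\sum_\pi p_\pi\le N/s+1/4. \tag{3}$$

In both constructions below, any two coordinates of $\xi$ are independent or identical. Hence $\mathbb EF(\xi)\ge F(\mathbb E\xi)$.

**Trimming.** Suppose a packing has $X\ge k$ clusters. Deleting a uniformly random cluster preserves each flow with probability at least $(X-2)/X$. Repeatedly making the cheapest deletion therefore leaves $k-1$ clusters and at least the fraction

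$$\frac{(k-1)(k-2)}{X(X-1)}$$

of the value. We then complete the packing to a $k$-clustering. If $X\le k-1$, we complete it without loss.

**Derandomization.** Suppose each outcome yields a $k$-clustering of value at least $F(\xi)/Q$, where $Q>0$ is a quadratic polynomial in the independent two-valued choices. Put $T=\mathbb EF(\xi)/\mathbb EQ$. The quadratic polynomial $F(\xi)-TQ$ has mean zero. The method of conditional expectations finds an outcome where it is nonnegative, and hence a clustering of value at least $T$.

**Part (i).** Apply the block construction to each positive level $s^{-1/2}$ of $v$, so that $\mathbb E\xi=v$. Let $X$ count the kept blocks, and take $Q=1+X(X-1)/((k-1)(k-2))$. By (3),

$$\mathbb E[X(X-1)]=\Big(\sum p_\pi\Big)^2-\sum p_\pi^2\le(\|v\|^2+r/4)^2-\|v\|^2,$$

which gives the bound.

**Part (ii).** On $\bar H$, apply the block construction to each positive level $\ell$ with $s=\lceil\ell^{-2}\rceil$. Since $\ell^2\le16/q$, we get $\mathbb E\xi_i\ge v_i/\sqrt{1+16/q}$.

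For $i\in H$, put $s_i=\lfloor v_i^{-2}\rfloor\in[1,q-1]$. Independently choose $\xi_i$ from $a=s_i^{-1/2}$ and $b=(s_i+1)^{-1/2}$ so that its mean is $v_i$. Since $1\le a/b\le\sqrt2$, the AM–GM inequality gives the Kantorovich bound

$$\mathbb E\xi_i^2=(a+b)v_i-ab\le\frac{(a+b)^2}{4ab}v_i^2\le\alpha v_i^2 .$$

For each $s\le q$, group the nodes of $H$ with $\xi_i=s^{-1/2}$ into as few clusters of size at most $s$ as possible. Together with the kept blocks, this is a packing whose vector dominates $\xi$. Its number of clusters is at most

$$Y=q+\sum_{i\in H}\xi_i^2+\#\{\text{kept blocks}\}.$$

By (3), $\mathbb EY\le Z$. Apart from the constant, $Y$ is a sum of independent variables in $[0,1]$, so $\operatorname{Var}Y\le Z$.

Trimming retains at least the fraction $(k-2)^2/\max(Z,Y)^2$. Since $\max(Z,Y)\le Z+|Y-\mathbb EY|$, we may take

$$Q=\frac{(1+Z^{-1/2})Z^2+(1+Z^{1/2})(Y-\mathbb EY)^2}{(k-2)^2}.$$

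Then $\mathbb EQ\le(Z+\sqrt Z)^2/(k-2)^2$ and $\mathbb EF(\xi)\ge F(v)/(1+16/q)$. ■

## Appendix D: Proof of Theorem 1

Let $\Pi^*$ attain the relevant benchmark. Round each cluster size up to the next point $\hat s$ of $\Sigma$, and set $\hat x_i=\hat s^{-1/2}$ on that cluster. Each cluster contributes at most 1 to $\|\hat x\|^2$, and

$$F(\hat x)\ge F(\Pi^*)/(1+1/q).$$

In parts (a)–(c), we analyze the iteration that guesses the set of rounded sizes correctly.

### Part (a)

Take $q=200$, $c(x)=\|x\|^2$ and $B=k$.

*The case $k\le4$.* Let $L$ be the set of values of $\hat x$, without 0. Some $v\in\{x^-,x^+\}$ has $F(v)/\|v\|^2\ge F(\hat x)/k$. Indeed, if $\gamma=0$ then $x^-$ qualifies. Otherwise the point $(k,D+\gamma k)$ is a convex combination of the points $(c(x^\pm),F(x^\pm))$.

The level sets of $v$ partition the nodes into at most $k$ clusters, and the vector of this partition dominates $v/\|v\|$. After splitting to exactly $k$ clusters, its value is at least $F(\hat x)/4\ge\mathrm{OPT}_k/5$.

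*The case $k\ge5$.* Add 0 to $L$. Put $\Lambda=\gamma k$ and

$$\varphi(y)=1+\frac{(y+1/4)^2k^2-yk}{(k-1)(k-2)}.$$

This function is convex, and

$$\varphi(0)+\varphi(1)=2+\frac{13k^2/8-k}{(k-1)(k-2)}\le\frac{159}{32}.$$

The inequality is equivalent to $(k-5)(43k-38)\ge0$.

Apply Lemma 2(i) with $r=k$ to $x^-$. If $\gamma>0$, also apply it to $x^+/\sqrt j$, where $j=\lceil c(x^+)/k\rceil\ge2$. Let $V$ be the best value obtained, and put $V_0=V\varphi(0)$ and $V_1=V\varphi(1)$. We claim that $V_0+V_1\ge D+\Lambda$. Suppose not.

With $y=c(x^-)/k\in[0,1]$, convexity and Lemma 2(i) give

$$(1-y)V_0+yV_1\ge D+\Lambda y=(1-y)D+y(D+\Lambda).$$

As $V_1<D+\Lambda$, this forces $y<1$ and $V_0\ge D$. It follows that $\Lambda>0$, so the second vector was used.

Put $y'=c(x^+)/(jk)$, which lies in $(1-1/j,1]$. Since $D\ge0$,

$$(1-y')V_0+y'V_1\ge D/j+\Lambda y'\ge(1-y')D+y'\Lambda .$$

Because $y'\ge1/2$ and $V_0\ge D$, we get $V_1-\Lambda\ge-(V_0-D)$, a contradiction.

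Hence $V\ge\frac{32}{159}\cdot\frac{200}{201}\,\mathrm{OPT}_k\ge\mathrm{OPT}_k/5$.

### Part (b)

Let $m$ count the clusters of $\Pi^*$ whose rounded size is below $q$. Take $L$, $\omega$ and $B$ as in Algorithm 1. Then $c(\hat x)\le B$, and $L$ has at most $r=k-m+q$ positive elements.

Call a vector *admissible* if, for some $H$, it meets the hypotheses of Lemma 2(ii) with this $r$ and has price at most $3B/4$. Since $3(\alpha-1)<1$,

$$3B/4+r/4+q\le k+5q/4 .$$

So we may take $Z=k+5q/4$. Passing to the grid and rounding an admissible vector then together retain a fraction $1-O(1/q+q/k+k^{-1/2})$ of the value. This is at least $1-\varepsilon/2$ when $q$ is a large multiple of $1/\varepsilon$ and $C$ is large enough.

Put $\rho=12/19$. It remains to find an admissible $v$ with $F(v)\ge\rho(D+\gamma B)$.

*Candidates.* Write $x^-=h+u$, where $h$ keeps the entries whose square exceeds $1/q$. For $t\in[0,1]$ and $w\in[1,4]$, the following vectors meet the hypotheses of Lemma 2(ii).

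| Type | Vector $v$ | Set $H$ | Price at most |
|---|---|---|---|
| 1 | $\sqrt t\,x^\pm$ | $\{i:v_i^2>1/q\}$ | $t\,c(x^\pm)$ |
| 2 | $v_i^2=(1-t)h_i^2+t(x^+_i)^2$ | $\{i:v_i^2>1/q\}$ | $(1-t)c(h)+t\,c(x^+)$ |
| 3 | $h+wu$ | support of $h$ | $c(h)+w^2c(u)$ |

For type 1, each node of $H$ already carries the factor $\alpha$ in $c(x^\pm)$. For type 2, we have $h\le v\le x^+$. Thus $H$ contains the support of $h$, its nodes carry the factor $\alpha$ in $c(x^+)$, and $v=\sqrt t\,x^+$ outside $H$. For type 3, we have $w^2u_i^2\le16/q\le1$.

If $\gamma=0$, then $\sqrt{3/4}\,x^-$ is admissible with value $3D/4$, and we are done. Otherwise measure costs and prices in units of $B$, and measure $F$ and $D$ in units of $\gamma B$. Now

$$F(x^\pm)=D+c(x^\pm),\qquad c(x^-)\le1<c(x^+).$$

The price limit is $3/4$ and the target value is $\rho(D+1)$.

*Case 1: $c(x^-)\ge3/4$.* Use type 1 on $x^-$ with $t=3/(4c(x^-))\ge3/4$. Its value is $tD+\frac34\ge\frac34(D+1)$.

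*Case 2: $c(x^-)<3/4$.* Define

$$D_h=F(h)-c(h),\qquad d=\min\big(D,\max(0,D_h)\big),\qquad e=D-d .$$

If $D_h>0$, use type 2 with $t$ chosen so that the price bound equals $3/4$. By (1), its value is at least $(1-t)D_h+tD+\frac34$. If $D_h\le0$, use type 1 on $x^+$ with $t=3/(4c(x^+))$. Either way, the value is at least $d+\frac34$. Since $\frac34=\rho(1+\frac3{16})$, this meets the target when $e\le3/16$.

Now let $e>3/16$. Then $d=\max(0,D_h)$, so $F(h)\ge d$ and $E:=D-D_h\ge e$. Also $F(x^-)-F(h)=E+c(u)>0$, so $u\ne0$. Use type 3 with

$$w=\min\Big(4,\sqrt{(\tfrac34-c(h))/c(u)}\Big)\ge1 .$$

Every term of $F(h+u)-F(h)$ is multiplied by $w$ or $w^2$. Therefore

$$F(h+wu)\ge F(h)+w\big(E+c(u)\big).$$

If $w=4$, this is at least $d+4e$. We have $4e\ge\rho(1+e)$ for $e\ge3/16$, so the target is met.

If $w<4$, the bound equals

$$D_h+c(h)+wE+\frac{3/4-c(h)}{w}\ \ge\ D+(w-1)E+\frac3{4w}\ \ge\ d+we+\frac3{4w}.$$

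Finally, $w>\rho$ and $e>3/16$ give

$$we+\frac3{4w}-\rho(1+e)\ \ge\ \frac{3w}{16}+\frac3{4w}-\frac34\ =\ \frac{3(w-2)^2}{16w}\ \ge\ 0 .$$

So the value is at least $d+\rho(1+e)\ge\rho(1+D)$.

### Part (c)

Keep the setting of (b), with $C$ so large that $s\ge q^2$. Then $m=0$, and every level satisfies $\ell^2\le q^{-2}$. The case $\gamma=0$ already gave the factor $3/4$, so assume $\gamma>0$ and normalize as before.

Put $t=\min(q,\,3/(4c(x^-)))$, with $t=q$ if $x^-=0$. The vector $\sqrt t\,x^-$ is admissible with $H=\emptyset$. If $t<q$, its value is $tD+\frac34\ge\frac34(D+1)$.

If $t=q$, its value is at least $qD$, while type 1 on $x^+$ with price bound $3/4$ has value at least $3/4$. The better of the two has value at least $(D+1)/(4/3+1/q)$. Rounding gives the ratio $3/4-\varepsilon$.

### Part (d)

Take $L=\{0\}\cup\{s^{-1/2}:s\in\Sigma\}$, $c(x)=\|x\|^2$ and $B=k$. If $\gamma=0$, put $t=0$. Otherwise choose $t$ with $(1-t)c(x^-)+t\,c(x^+)=k$. Define $y\in[0,1]^n$ by

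$$y_i^2=(1-t)(x_i^-)^2+t(x_i^+)^2 .$$

Then $\|y\|^2\le k$, and (1) gives $F(y)\ge D+\gamma k\ge F(\hat x)$.

All grid sizes are at most $2n$. Comparing $y_i^2$ with the larger of its two terms shows that every positive $y_i^2$ lies in

$$\Big[\frac{t}{2n},\,2t\Big]\cup\Big[\frac{1-t}{2n},\,2(1-t)\Big].$$

Obtain $v_i^2$ by rounding $y_i^2/\alpha$ down to an integer power of $1+1/q$, leaving zeros unchanged. Then $v$ has $r=O(q\log n)$ positive levels, and $F(v)\ge F(y)/(\alpha(1+1/q))$.

With $H=\{i:v_i^2>1/q\}$, the price of $v$ is at most $k$. Lemma 2(ii) with $Z=k+r/4+q$ gives the ratio

$$\alpha^{-1}\big(1-O(1/q+q\log n/k+k^{-1/2})\big).$$

Taking $q$ to be a large multiple of $1/\varepsilon$, and then $C$ large enough, proves (d). ■

## Appendix E: Proof of Theorem 2

We use an algorithm with the stated guarantee to decide SAT. For (a), set $(\beta,\nu)=(3/4,9/64)$ and $s=1$. For (b), set $\beta=\nu=0$ and omit the sets $U_a$ below. All $O(1)$ terms are independent of $k$ and $s$.

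**Parameters.** Let $k\ge9$, $N=k-2$, $\kappa=k^{-4}$ and $\zeta=\kappa^6/40$. Start from $M_0=\kappa^2/8$ and $M_1=\kappa^{-2}$. For $t=1,\dots,N$, define in turn

$$C_t=1+\frac{40kM_t}{\kappa^4},\qquad\eta_t=\frac{\zeta^2}{4C_t^2},\qquad\delta_t=\delta(\eta_t),\qquad M_{t+1}=\frac{M_t}{\kappa^2\delta_t}.$$

Put $R=\lceil M_{N+1}/M_0\rceil$. All these numbers depend only on $k$.

By SSEH, one formula yields instances $(V_t,W_t)$ with parameters $(\eta_t,\delta_t)$. They are all Yes instances if the formula is satisfiable, and all No instances otherwise. Put $\sigma_t=\delta_t|V_t|$. We may assume $\sigma_t\ge2$, since an instance of constant size can be decided directly.

For $1\le t,a\le N$, let $p_{ta}=2/3$ if $a=t$, and $p_{ta}=1/(3(N-1))$ otherwise. Every row and column of $(p_{ta})$ sums to 1. Set

$$s_a=192(N-1)\,s\,R^a\prod_t\sigma_t,\qquad b_{ta}=(1-\nu)\,p_{ta}\,s_a/\sigma_t .$$

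The numbers $\nu s_a$ and $b_{ta}\ge s$ are polynomially bounded integers.

**Instance.** The reduction maintains sets $T_t\subseteq V_t$, initially empty. Let $W'_t$ be $W_t$ with the rows and columns of $T_t$ set to zero. Its operator norm is at most 1.

The graph has a source $f$, groups $U_a$ of $\nu s_a$ nodes, and groups $V_{ta}$ consisting of $b_{ta}$ copies of each element of $V_t$. For a vector $x$ on the nodes, let $J_{ta}x\in\mathbb R^{V_t}$ assign to each element the sum of $x$ over its copies in $V_{ta}$, divided by $\sqrt{b_{ta}}$. Cauchy–Schwarz gives $\|J_{ta}x\|\le\|x_{V_{ta}}\|$.

The link weights are the nonnegative coefficients of

$$F(x)=\beta x_f\sum_a\frac{\sum_{i\in U_a}x_i}{\sqrt{|U_a|}}+\sum_t\phi_t^TW'_t\phi_t,\qquad\phi_t=\sum_a\sqrt{p_{ta}}\,J_{ta}x. \tag{4}$$

Before calling the algorithm, round the weights down to rationals within a factor $1-1/k$, and add a link of weight $1/n$ from $f$ to every other node. This changes the two bounds below by only $O(1)$.

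**Completeness.** Suppose the instances are Yes instances, with sets $S_t$, and that $|T_t|<\zeta\sigma_t$ for all $t$. Then $W'_t(S_t,S_t)\ge(1-3\zeta)\sigma_t$.

For each $a$, form one cluster from $U_a$ and the copies of $S_t$ in $V_{ta}$, over all $t$. Its size is exactly $s_a$. For (a), the last two clusters are $\{f\}$ and the remaining nodes. For (b), divide the remaining nodes, of which there are at least $N^2s$, into two clusters of size at least $s$.

On $S_t$, the vector $\phi_t$ equals $\sum_a\sqrt{p_{ta}b_{ta}/s_a}=\sqrt{(1-\nu)/\sigma_t}$. Hence the benchmark is at least

$$N\big(\beta\sqrt\nu+(1-\nu)(1-3\zeta)\big)=\begin{cases}\frac{73}{64}k-O(1)&\text{in (a)},\\[2pt] k-O(1)&\text{in (b)}.\end{cases} \tag{5}$$

**Soundness.** Fix any $k$-clustering $\Pi$. For $\pi\in\Pi$, put $\psi_{\pi ta}=J_{ta}\mathbf 1_\pi/\sqrt{|\pi|}$. Call $(\pi,t,a)$ a *witness* if $|\pi|\le M_ts_a$ and $\|W'_t\psi_{\pi ta}\|>\kappa$. We claim that if there is no witness, then

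$$F(\Pi)\le\frac{3k^2}{4(k-3)}+1=\frac34k+O(1). \tag{6}$$

For $0\le t\le N$, let $K_{ta}$ count the clusters whose size lies in the open interval $(M_ts_a,M_{t+1}s_a)$. Put $K_t=\sum_aK_{ta}$. By the choice of $R$ these intervals are disjoint, so $\sum_tK_t\le k$.

Consider the first sum in (4). The pair $(\pi,a)$ contributes at most $\beta|\pi\cap U_a|/\sqrt{|\pi||U_a|}\le3/4$. If $\pi$ is not counted by $K_{0a}$, then $|\pi|/|U_a|$ is at most $\kappa^2$ or at least $\kappa^{-2}$, and the contribution is at most $\kappa$. The first sum is thus at most $\frac34K_0+k^2\kappa$.

Now fix $t\ge1$. Split $\phi_t=\sum_{\pi,a}\sqrt{p_{ta}}\,\psi_{\pi ta}$ as $\phi'+\phi''$, where $\phi'$ contains the terms counted by the numbers $K_{ta}$. Every other term has $\|W'_t\psi_{\pi ta}\|\le\kappa$. For $|\pi|\le M_ts_a$, this holds because there is no witness. For $|\pi|\ge M_{t+1}s_a$, it follows from $|V_{ta}|\le s_a/\delta_t$, which gives $\|\psi_{\pi ta}\|^2\le|V_{ta}|/|\pi|\le\kappa^2$.

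Since $\|\phi'\|\le\|\phi_t\|\le\|x^\Pi\|=\sqrt k$,

$$\phi_t^TW'_t\phi_t=\phi'^TW'_t\phi'+(\phi_t+\phi')^TW'_t\phi''\le\|\phi'\|^2+2k^{5/2}\kappa .$$

If $K_t=0$, then $\phi'=0$. Otherwise put $y=K_{tt}/K_t$. Using $\sqrt{K_{ta}}\le K_{ta}$ for $a\ne t$, and $K_t\le k$,

$$\|\phi'\|\le\sum_a\sqrt{p_{ta}K_{ta}}\le\frac{(1-y)K_t}{\sqrt{3(k-3)}}+\sqrt{\frac{2yK_t}3}\le\sqrt{\frac{kK_t}{3(k-3)}}\,\big(1-y+\sqrt{2y}\big).$$

The last factor is at most $3/2$, so $\|\phi'\|^2\le\frac{3k}{4(k-3)}K_t$. Summing over $t$ proves (6), because $k^2\kappa+2k^{7/2}\kappa\le1$.

**A witness gives a dense set.** Let $(\pi,t,a)$ be a witness. Put $\mu=|\pi|/b_{ta}$ and $\chi=\sqrt\mu\,\psi_{\pi ta}$. The entry of $\chi$ at an element of $V_t$ is the fraction of its copies in $V_{ta}$ that lie in $\pi$. So both $\chi$ and $W'_t\chi$ have entries in $[0,1]$ and $\ell_1$-norm at most $\mu$. Moreover $\|W'_t\chi\|^2>\kappa^2\mu$. Since $(1-\nu)p_{ta}\ge1/(4k)$, we also have $\mu\le4kM_t\sigma_t$.

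Define

$$S'=\{W'_t\chi\ge\kappa^2/2\},\qquad S''=\{\chi\ge\kappa^4/8\}.$$

Then $|S'|\le2\mu/\kappa^2$ and $|S''|\le8\mu/\kappa^4$. Entries outside $S'$ contribute at most $\kappa^2\mu/2$ to $\|W'_t\chi\|^2$, so $\mathbf 1_{S'}^TW'_t\chi\ge\kappa^2\mu/2$. The entries of $\chi$ outside $S''$ contribute at most $|S'|\kappa^4/8\le\kappa^2\mu/4$ to this sum. Hence $W'_t(S',S'')\ge\kappa^2\mu/4$.

The set $S=(S'\cup S'')\setminus T_t$ is therefore nonempty and satisfies

$$|S|\le10\mu/\kappa^4\le(C_t-1)\sigma_t,\qquad W_t(S,S)\ge\kappa^2\mu/4\ge\zeta|S|. \tag{7}$$

**Deciding the formula.** Repeat the following steps.

1. Build the instance and run the algorithm.
2. If its output has no witness, reject.
3. Otherwise compute $S$ as in (7) and add it to $T_t$.
4. If now $|T_t|\ge\zeta\sigma_t$, accept.

Each round that does not reject enlarges some $T_t$, so there are polynomially many rounds.

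Suppose the formula is satisfiable. By (5), the output in every round has value at least $(\frac34+\varepsilon)k-O(1)$. For large $k$ this exceeds (6), so a witness always exists and the procedure accepts.

Suppose the formula is unsatisfiable. Then every $T\subseteq V_t$ with $|T|\le C_t\sigma_t$ satisfies

$$W_t(T,T)\le2C_t^2\eta_t\sigma_t=\zeta^2\sigma_t/2 .$$

For $|T|\le\sigma_t$, this follows by enlarging $T$ to size $\sigma_t$. For larger $T$, a uniformly random subset of size $\sigma_t$ contains each pair of $T$ with probability at least $1/(2C_t^2)$, and the No condition applies to that subset.

By (7), the procedure maintains $W_t(T_t,T_t)\ge\zeta|T_t|$. Acceptance would give $|T_t|\le C_t\sigma_t$ and $W_t(T_t,T_t)\ge\zeta^2\sigma_t$, which is impossible. So the procedure rejects. It thus decides SAT in polynomial time, contrary to P ≠ NP. ■
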